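# Sparse and low-rank recovery under a sum-to-one constraint: sharp thresholds linear in the condition number

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sparse recovery; Sum-to-one; Iterative hard thresholding; Burer–Monteiro factorization; Overparameterization

### Abstract

Nonconvex recovery methods are often given a budget $S$ larger than the sparsity or rank $k$ that they must match. For hard thresholding and for the Burer–Monteiro factorization, the worst-case ratio $S/k$ grows as the square of the restricted condition number $\kappa$. We show that fixing the sum of the entries, or the trace, makes this growth linear, and we find the constants.

For least squares on the simplex, the best iterate of modified iterative hard thresholding (MIHT) matches the optimal $k$-sparse value, up to a geometrically vanishing error, from any feasible start. This holds for $S>(2\kappa-1)k$ with the standard step and for $S>(3\kappa-1)k/2$ with a longer step. Averaging the last $p$ iterates lowers the ratio to $\kappa+(\kappa-1)/(p+1)$, with $\kappa$ measured on sum-zero vectors having at most $(p+1)S+k$ nonzero entries. No ratio can be lowered for its method, and under the Small-Set Expansion Hypothesis every fixed ratio below $\kappa$ is NP-hard to attain.

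For a smooth objective on unit-trace positive semidefinite matrices, with restricted condition number $\kappa$ and a minimizer of rank at most $k$, every second-order stationary point of the factorization with $S\ge k$ columns is optimal when $S>(\kappa-1)k$. This threshold is also sharp. If the trace is unknown, the same rank suffices for a sequence of such points on spheres of increasing radius.

## 1. Introduction

In many recovery problems the unknown is a vector of proportions. Examples are the weights of a portfolio that tracks an index [1] and the abundances of materials in a hyperspectral pixel [2]. The eigenvalues of a density matrix are proportions as well [3]. In these problems the sum-to-one constraint is often seen as an obstacle, since it makes the $\ell_1$-norm and the nuclear norm constant. We prove that it helps nonconvex methods: it saves a factor of the order of the condition number in the sparsity or rank that they require.

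### 1.1. Prior art

For $\mathbf A\in\mathbb R^{m\times n}$ and $\mathbf y\in\mathbb R^m$, define

$$
f(\mathbf x)=\|\mathbf{Ax}-\mathbf y\|^2,\qquad \mathcal C_s=\{\mathbf x\ge0:\ \mathbf 1^T\mathbf x=1,\ \|\mathbf x\|_0\le s\},\qquad f_s=\min_{\mathcal C_s}f. \tag{1}
$$

Here $\|\cdot\|$ is the Euclidean norm, or the Frobenius norm for matrices. Li, Leung and So [4] minimize $f$ over $\mathcal C_S$ by projected gradient descent, which they call MIHT. They derive the exact projection, obtained earlier by Kyrillidis et al. [3], and show that the objective decreases for small steps. Their analysis does not compare the limit with the optimum. Statistical guarantees for other estimators on the simplex appear in [5,6]. These works use the fact that the simplex already acts as an $\ell_1$ constraint.

Since (1) is NP-hard, a natural goal is *restricted optimality*: find an $S$-sparse point whose value is at most $f_k$, up to any prescribed tolerance. This goal has been studied in detail without the simplex.

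- Jain et al. [7] proved that hard thresholding achieves it with $S=O(\kappa^2k)$.
- Liu and Barber [8] introduced the relative concavity of a thresholding operator. For the standard step, they showed that the exact ratio $S/k$ is $\kappa^2$ for hard thresholding and $2\kappa-1$ for specially designed shrinkage operators.
- Axiotis and Sviridenko [9] obtained $S=O(\kappa k)$ by adaptive regularization.
- Lin et al. [10] ruled out $S=O(\kappa^{1-c}k)$ for every fixed $c>0$, under a form of the Small-Set Expansion Hypothesis.

With additional constraints, de Vazelhes et al. [11] reach $(1+2\rho)$ times the best $k$-sparse value using $S=O(\kappa^2k/\rho^2)$. Their constraint sets must be support-preserving, which excludes the simplex.

The same quadratic dependence occurs in the Burer–Monteiro factorization $\mathbf X=\mathbf{UU}^T$ with $S$ columns [12]. For smooth and strongly convex objectives whose minimizer has rank $k\le S$, Zhang [13] proved that there are no spurious second-order stationary points if $S>(\kappa-1)^2k/4$. Quadratic growth is necessary already for $k=1$ [14]. McRae [15] obtained further landscape results by exploiting positive semidefinite measurement matrices.

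### 1.2. Motivations and contributions

MIHT lets the user choose $S$. It is therefore important to know what a given $S$ guarantees. Throughout, $1\le k\le S$ are integers and

$$
\gamma=\frac{k}{S+k}.
$$

We say that $\mathbf A$ has *restricted bounds* $0<\mu\le L$ *of order* $s$ if

$$
\mu\|\mathbf h\|^2\le\|\mathbf{Ah}\|^2\le L\|\mathbf h\|^2\quad\text{whenever }\mathbf 1^T\mathbf h=0,\ \|\mathbf h\|_0\le s, \tag{2}
$$

and we write $\kappa=L/\mu$. Our contributions are as follows.

- (i) The projection onto $\mathcal C_S$ has relative concavity at most $\gamma$, with equality when $n\ge S+k$ (Theorem 1). Ordinary hard thresholding has $\frac12\sqrt{k/S}$ [8].
- (ii) Under (2), we find the worst-case ratio $S/k$ for MIHT and for a version with memory (Theorems 2–4). As the memory and the order of (2) grow, the ratio tends to $\kappa$. A smaller fixed ratio is NP-hard under the Small-Set Expansion Hypothesis (Theorem 5).
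- (iii) Under the matrix analogue of (2), we find the exact ranks above which the unit-trace factorization has no bad second-order stationary points (Theorem 6).
- (iv) Given exact second-order stationary points on spheres, the linear threshold extends to problems without a trace constraint (Theorem 7). For $\kappa>5$ it is below the threshold of [13] on the same class of problems.

**Table 1.** Worst-case thresholds for $S/k\ge1$. Here $\kappa$ has order $(p+1)S+k$ for MIHT, with $p=1$ for the original method, and order $S+k$ for the factorization.

| Method and goal | Sum or trace free | Sum or trace fixed |
|---|---|---|
| Thresholding, standard step, match $f_k$ | $\kappa^2$ [8] | $2\kappa-1$ |
| Thresholding, best constant step, match $f_k$ | – | $(3\kappa-1)/2$ |
| Thresholding with memory $p$, match $f_k$ | – | $\kappa+\frac{\kappa-1}{p+1}$ |
| Factorization, find a rank-$k$ minimizer | $(\kappa-1)^2/4$ [13], sharp for $k=1$ [14] | $\kappa-1$ |

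Section 2 treats sparse vectors. Section 3 treats low-rank matrices and the two applications in [4]. Section 4 concludes, and the longer proofs are in the appendices.

## 2. Algorithm development

### 2.1. MIHT with memory

Let $P_S(\mathbf z)$ denote any point of $\mathcal C_S$ nearest to $\mathbf z$. One such point is found by keeping the $S$ largest entries and projecting them onto the simplex [3,4].

---

**Algorithm 1** MIHT with memory $p$.

**Input:** $\mathbf A,\mathbf y,S$, a step $\eta>0$, an integer $p\ge1$, and $\mathbf x^{1-p},\dots,\mathbf x^0\in\mathcal C_S$.

Set $c_s=\dfrac{2(p+1-s)}{p(p+1)}$ for $s=1,\dots,p$.

**for** $t=1,\dots,T$ **do**

$\qquad\mathbf w^t=\sum_{s=1}^pc_s\mathbf x^{t-s}$

$\qquad\mathbf x^t=P_S\big(\mathbf w^t-\eta\nabla f(\mathbf w^t)\big)$

**Output:** the iterate with the smallest value of $f$.

---

The weights $c_s$ sum to one and are proportional to the coefficients of the Fejér kernel. For $p=1$, the iteration is that of [4].

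### 2.2. Relative concavity of the projection

All of our positive results rest on one inequality. We state it for matrices, since vectors are the diagonal case.

**Lemma 1.** Let $\mathbf X\succeq0$ have rank $S$, least nonzero eigenvalue $\tau$, and range projector $\boldsymbol\Pi$. If $\mathbf Y\succeq0$ has rank at most $k$ and $\operatorname{tr}\mathbf Y\ge\operatorname{tr}\mathbf X$, then

$$
\tau\operatorname{tr}\big((\mathbf I-\boldsymbol\Pi)\mathbf Y\big)\le\gamma\|\mathbf X-\mathbf Y\|^2. \tag{3}
$$

**Proof.** See Appendix A.

The trace condition is essential. Let $\mathbf x$ have $S$ entries equal to $\tau$, and let a competitor have $k$ entries equal to $b$ in other positions. The ratio bounded in (3) is $\tau kb/(S\tau^2+kb^2)$. Its maximum is $\frac12\sqrt{k/S}$, attained at $b=\tau\sqrt{S/k}$. Equal sums force $b=\tau S/k$, and the ratio falls to $\gamma$.

**Theorem 1.** For every $\mathbf z\in\mathbb R^n$, $\mathbf x=P_S(\mathbf z)$ and $\mathbf x^*\in\mathcal C_k$,

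$$
\langle\mathbf z-\mathbf x,\mathbf x^*-\mathbf x\rangle\le\gamma\|\mathbf x^*-\mathbf x\|^2. \tag{4}
$$

If $n\ge S+k$, the constant cannot be lowered.

**Proof.** Let $J$ be the support of $\mathbf x$. Small transfers of mass within $J$ are feasible, so $z_i-x_i$ has a common value $\nu$ on $J$.

If $|J|<S$, small transfers to any $j\notin J$ are also feasible, and hence $z_j\le\nu$. In this case set $\tau=0$. If $|J|=S$, let $\tau=x_i$ be the least positive entry. Moving it to $j\notin J$ changes the squared distance by $2\tau(z_i-z_j)$, so $z_j\le\nu+\tau$.

In both cases $\mathbf r=\mathbf z-\mathbf x-\nu\mathbf 1$ vanishes on $J$ and is at most $\tau$ elsewhere. Since $\mathbf x$ and $\mathbf x^*$ have equal sums, the left side of (4) equals $\langle\mathbf r,\mathbf x^*\rangle\le\tau\sum_{j\notin J}x_j^*$. This proves (4) if $\tau=0$. Otherwise apply Lemma 1 to diagonal matrices.

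For equality, take disjoint sets $J,K$ of sizes $S,k$, and put $\mathbf z=\mathbf 1_{J\cup K}/S$, $\mathbf x=\mathbf 1_J/S$ and $\mathbf x^*=\mathbf 1_K/k$. ■

### 2.3. Convergence analysis

Define the symmetric bilinear form

$$
B(\mathbf u,\mathbf v)=\langle\mathbf u,\mathbf v\rangle-2\eta\langle\mathbf{Au},\mathbf{Av}\rangle.
$$

**Lemma 2.** Let $\mathbf x^*\in\mathcal C_k$, $\mathbf u_t=\mathbf w^t-\mathbf x^*$ and $\mathbf v_t=\mathbf x^t-\mathbf x^*$. For $t\ge1$,

$$
\eta\langle\nabla f(\mathbf x^*),\mathbf v_t\rangle+(1-\gamma)\|\mathbf v_t\|^2\le B(\mathbf u_t,\mathbf v_t). \tag{5}
$$

**Proof.** By (4), $\langle\mathbf v_t-\mathbf u_t+\eta\nabla f(\mathbf w^t),\mathbf v_t\rangle\le\gamma\|\mathbf v_t\|^2$. Substitute $\nabla f(\mathbf w^t)=\nabla f(\mathbf x^*)+2\mathbf A^T\mathbf{Au}_t$. ■

Put

$$
\eta_p=\frac{p+1}{(p+2)L+p\mu},\qquad \sigma_p=\frac1{\eta_p\mu}-1=\kappa+\frac{\kappa-1}{p+1}.
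$$

The next theorem makes no assumption on $\mathbf y$.

**Theorem 2.** Let (2) hold with order $(p+1)S+k$. Suppose that $0<\eta\le\eta_p$ and

$$
S>\Big(\frac1{\eta\mu}-1\Big)k,
$$

so that $\varepsilon=\eta\mu-\gamma>0$. Then, for all initial points and every integer $J\ge0$,

$$
\min_{1\le t\le Jp+1}f(\mathbf x^t)\le f_k+\frac{8p}{\eta\varepsilon}\Big(1-\frac\varepsilon2\Big)^J. \tag{6}
$$

**Proof.** See Appendix B.

For the original MIHT, the standard step $\eta=1/(2L)$ requires $S>(2\kappa-1)k$. The longer step $\eta_1=2/(3L+\mu)$ requires only $S>(3\kappa-1)k/2$. With memory $p$ and step $\eta_p$, the condition is $S>\sigma_pk$.

A smaller budget suffices to recover a sparse vector that generates the data.

**Theorem 3.** Let $\mathbf y=\mathbf{Ax}^*+\mathbf e$ with $\mathbf x^*\in\mathcal C_k$, and let (2) hold with order $2S+k$. For $p=1$ and $\eta=1/(L+\mu)$,

$$
\|\mathbf x^t-\mathbf x^*\|\le\Big(1+\frac kS\Big)\Big(\frac{\kappa-1}{\kappa+1}\|\mathbf x^{t-1}-\mathbf x^*\|+\frac{2\sqrt L}{L+\mu}\|\mathbf e\|\Big).
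$$

The factor multiplying the previous error is less than one exactly when $S>(\kappa-1)k/2$.

**Proof.** The bounds (2) hold on the span of $\mathbf u_t$ and $\mathbf v_t$, so $B$ has norm at most $(\kappa-1)/(\kappa+1)$ there. Also,
$-\langle\nabla f(\mathbf x^*),\mathbf v_t\rangle=2\langle\mathbf e,\mathbf{Av}_t\rangle\le2\sqrt L\|\mathbf e\|\|\mathbf v_t\|$.
Insert both bounds in (5) and use $1/(1-\gamma)=1+k/S$. ■

These thresholds are sharp. Below them, short steps can stop at a bad fixed point and long steps can enter a bad cycle.

**Theorem 4.** Fix $0<\mu\le L$, $\eta>0$ and $p\ge1$. Allow any positive weights $c_s$ that sum to one. In each case below there are data with $\mu\mathbf I\preceq\mathbf A^T\mathbf A\preceq L\mathbf I$, and initial points, for which the stated failure occurs.

- (i) If $S<(1/(\eta\mu)-1)k$, then $f(\mathbf x^t)$ is a constant larger than $f_k$.
- (ii) If $S<\sigma_pk$, the same failure occurs whatever the value of $\eta$.
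- (iii) If $\eta=1/(L+\mu)$ and $S<(\kappa-1)k/2$, then $\mathbf y=\mathbf{Ax}^*$ for some $\mathbf x^*\in\mathcal C_k$, but the iterates stay at a different point.

**Proof.** See Appendix C.

### 2.4. Computational complexity

An iteration costs $O(mn+n\log n+pS)$ arithmetic operations. Fix $\kappa$ and a ratio $\sigma>\kappa$, and choose $p$ with $\sigma_p<\sigma$. Suppose that $S\ge\sigma k$ and that restricted bounds of order $(p+1)S+k$ are given. By (6), the number of iterations needed to match $f_k$ is logarithmic in the inverse tolerance.

For the converse we use the Small-Set Expansion Hypothesis of Raghavendra and Steurer [16]. It states that for every $\zeta>0$ there is $\delta>0$ for which the following problem is NP-hard. Given a regular graph on $n$ vertices with normalized adjacency matrix $\mathbf W$, and with $k=\delta n$, distinguish between:

- **Yes:** some set $K$ of size $k$ has $\mathbf 1_K^T\mathbf W\mathbf 1_K\ge(1-\zeta)k$.
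- **No:** every set $K$ of size $k$ has $\mathbf 1_K^T\mathbf W\mathbf 1_K\le\zeta k$.

**Theorem 5.** Assume this hypothesis, and fix rational numbers $1\le\sigma<\kappa$. There is $c>0$ such that it is NP-hard to distinguish

$$
f_k\le\frac{1+c}k\qquad\text{from}\qquad f_{\lfloor\sigma k\rfloor}\ge\frac{1+2c}k,
$$

even when $\mathbf y=\mathbf 0$ and $\mathbf I\preceq\mathbf A^T\mathbf A\preceq\kappa\mathbf I$.

**Proof.** See Appendix D. The use of this hypothesis for a condition-number barrier follows [10].

## 3. Applications and extensions

### 3.1. Low-rank recovery with unit trace

Let $\phi$ be twice continuously differentiable on real symmetric $n\times n$ matrices. We use the condition

$$
2\mu\|\mathbf H\|^2\le\nabla^2\phi(\mathbf X)[\mathbf H,\mathbf H]\le2L\|\mathbf H\|^2 \tag{7}
$$

for $\mathbf X\succeq0$ and symmetric $\mathbf H$, both of rank at most $S+k$. Again $0<\mu\le L$ and $\kappa=L/\mu$. For $t>0$, consider

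$$
\min\ \phi(\mathbf{UU}^T)\quad\text{s.t.}\quad\mathbf U\in\mathbb R^{n\times S},\ \|\mathbf U\|^2=t. \tag{8}
$$

Write $\mathbf X=\mathbf{UU}^T$. A feasible $\mathbf U$ is *second-order stationary* if, for some multiplier $\nu$, the matrix $\mathbf G=\nabla\phi(\mathbf X)-\nu\mathbf I$ satisfies $\mathbf{GU}=\mathbf 0$ and

$$
2\langle\mathbf G,\mathbf{VV}^T\rangle+\nabla^2\phi(\mathbf X)[\mathbf H,\mathbf H]\ge0,\qquad\mathbf H=\mathbf{UV}^T+\mathbf{VU}^T, \tag{9}
$$

for all $\mathbf V$ with $\langle\mathbf U,\mathbf V\rangle=0$. Every local minimizer has this property.

**Lemma 3.** Let $\mathbf U$ be second-order stationary, and let the upper bound in (7) hold at $\mathbf X$ for traceless $\mathbf H$. If $\mathbf Y\succeq0$ has rank at most $k$ and $\operatorname{tr}\mathbf Y\ge t$, then

$$
\langle\mathbf G,\mathbf X-\mathbf Y\rangle\le2\gamma L\|\mathbf X-\mathbf Y\|^2. \tag{10}
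$$

**Proof.** Let $\mathbf b$ be a unit eigenvector for the least eigenvalue $\tau$ of $\mathbf U^T\mathbf U$. For any unit vector $\mathbf w$ orthogonal to the range of $\mathbf U$, take $\mathbf V=\mathbf{wb}^T$. Then $\mathbf H$ is traceless, has rank at most two, and satisfies $\|\mathbf H\|^2=2\tau$. Hence (9) gives $\mathbf w^T\mathbf{Gw}\ge-2L\tau$.

Since $\mathbf{GU}=\mathbf 0$, it follows that $\mathbf G\succeq-2L\tau(\mathbf I-\boldsymbol\Pi)$, where $\boldsymbol\Pi$ projects onto the range of $\mathbf U$. The left side of (10) is therefore at most $2L\tau\operatorname{tr}((\mathbf I-\boldsymbol\Pi)\mathbf Y)$. Either $\tau=0$, or $\mathbf X$ has rank $S$ and Lemma 1 applies. ■

**Theorem 6.** Let $\mathcal D=\{\mathbf X\succeq0:\operatorname{tr}\mathbf X=1\}$, and assume (7) only for $\mathbf X\in\mathcal D$ and traceless $\mathbf H$. Let $\mathbf U$ be any second-order stationary point of (8) with $t=1$.

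- (i) If $S\ge(2\kappa-1)k$, then $\phi(\mathbf{UU}^T)\le\phi(\mathbf Y)$ for every $\mathbf Y\in\mathcal D$ of rank at most $k$.
- (ii) If a minimizer $\mathbf X^*$ of $\phi$ over $\mathcal D$ has rank at most $k$, and $S>(\kappa-1)k$, then $\mathbf{UU}^T=\mathbf X^*$.
- (iii) Both conditions are necessary when $n\ge S+k$: if either inequality on $S$ fails, its conclusion fails for some quadratic $\phi$ satisfying the other assumptions. If $S$ is strictly below the threshold, the offending point is a local minimizer.

**Proof.** See Appendix E.

Theorems 1–3 also hold for least squares over $\mathcal D$, with rank in place of sparsity and $P_S$ applied to the eigenvalues. The proof of Theorem 1 is then carried out in an eigenbasis of the input, and Lemma 1 allows a competitor that is not diagonal. The other two proofs use only (4) and the restricted bounds on linear combinations of the iterates and the competitor.

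### 3.2. Low-rank recovery with unknown trace

The conclusion of [4] proposes transforming other problems so that they acquire the sum-to-one property. For low-rank problems this can be done without knowing the correct trace, by approaching it from below.

Let $c=\mu-\gamma L$, which is positive exactly when $S>(\kappa-1)k$. Start from $t_0=0$. If $t_j>0$, take any second-order stationary point $\mathbf U_j$ of (8) with $t=t_j$. Let $\nu_j$ be its multiplier and put $\mathbf X_j=\mathbf U_j\mathbf U_j^T$. If $t_j=0$, put $\mathbf X_j=\mathbf 0$ and $\nu_j=\lambda_{\min}(\nabla\phi(\mathbf 0))$. Then update

$$
t_{j+1}=t_j+\frac{c}{2L^2}\max\{-\nu_j,0\}. \tag{11}
$$

**Theorem 7.** Assume (7) with no trace restrictions. Suppose that a minimizer $\mathbf X^*$ of $\phi$ over $\{\mathbf X\succeq0\}$ has rank at most $k$, and that $S>(\kappa-1)k$.

- (i) Every second-order stationary point of the unconstrained function $\phi(\mathbf{UU}^T)$ with $\|\mathbf U\|^2\le\operatorname{tr}\mathbf X^*$ satisfies $\mathbf{UU}^T=\mathbf X^*$.
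- (ii) For every choice of the points $\mathbf U_j$ in (11),

$$
\|\mathbf X_j-\mathbf X^*\|\le\frac Lc\Big(1-\frac{c^2}{kL^2}\Big)^j\operatorname{tr}\mathbf X^*.
$$

**Proof.** See Appendix F.

Thus, between the linear threshold and the quadratic one, every spurious point has a larger trace than the solution. The update (11) never enters that region.

### 3.3. Sparse index tracking and hyperspectral unmixing

In index tracking, the columns of $\mathbf A$ are asset returns. Replacing $(\mathbf A,\mathbf y)$ by $(\mathbf A+\mathbf r\mathbf 1^T,\mathbf y+\mathbf r)$ changes neither (2) nor the values of $f$ on the simplex. A market return shared equally by all assets therefore does not affect $\kappa$, although it can inflate the spectral norm of $\mathbf A$. The convergence theorem in [4] limits the step through that norm. By Theorems 2 and 4(i), the worst-case ratio for such a step is $1/(\eta\mu)-1$. Setting the step from $L$ instead gives the same guarantee with fewer assets.

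In unmixing, let $\mathbf y=\mathbf{Ax}^*+\mathbf e$ with $\mathbf x^*\in\mathcal C_k$ and $\mathbf e\sim N(\mathbf 0,\varsigma^2\mathbf I)$. Under the assumptions of Theorem 2, MIHT returns $\hat{\mathbf x}$ with $f(\hat{\mathbf x})\le f(\mathbf x^*)+\epsilon_0$ for any prescribed $\epsilon_0>0$. Expanding the squares gives

$$
\|\mathbf A(\hat{\mathbf x}-\mathbf x^*)\|^2\le4M+2\epsilon_0,
$$

where $M$ is the largest squared norm of a projection of $\mathbf e$ onto the span of at most $S+k$ columns. A chi-square tail bound and a union bound give $M=O(\varsigma^2(S\log n+\log(1/\delta)))$ with probability at least $1-\delta$. If $S$ is of order $\kappa k$, this prediction bound is linear in $\kappa$. The same argument with unconstrained hard thresholding gives $\kappa^2$.

## 4. Conclusion

Fixing the sum or the trace reduces the overparameterization needed by hard thresholding and by low-rank factorization from quadratic to linear in the restricted condition number. Both results follow from Lemma 1, and explicit quadratic examples show that the thresholds are sharp.

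The guarantees are worst-case statements, and we report no experiments. They require restricted bounds, which can be poor for highly coherent spectral libraries. Theorem 5 is conditional, and Theorems 6 and 7 concern exact stationary points. We leave open whether a local method can reach the ratio $\kappa$ using restricted bounds of order only $2S+k$.

## Appendix A. Proof of Lemma 1

Scale both matrices so that $\tau=1$, and let $x_1\ge\dots\ge x_S=1$ be the nonzero eigenvalues of $\mathbf X$. Write $\mathbf Y=\mathbf{VV}^T$ with $k$ columns. In an orthonormal basis adapted to the range of $\mathbf X$, split $\mathbf V$ into its first $S$ rows $\mathbf V_1$ and the remaining rows $\mathbf V_2$. A similar block splitting is used in [13]. If $\mathbf X_1$ is the nonzero block of $\mathbf X$, then

$$
\|\mathbf X-\mathbf Y\|^2=\|\mathbf X_1-\mathbf V_1\mathbf V_1^T\|^2+2\operatorname{tr}(\mathbf V_1^T\mathbf V_1\mathbf V_2^T\mathbf V_2)+\|\mathbf V_2^T\mathbf V_2\|^2.
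$$

Let $\alpha_1\ge\dots\ge\alpha_k$ be the eigenvalues of $\mathbf V_1^T\mathbf V_1$, and let $\beta_1\le\dots\le\beta_k$ be those of $\mathbf V_2^T\mathbf V_2$. Put $d_i=\alpha_i+\beta_i-x_i$. Apply the Hoffman–Wielandt inequality to the first term and the trace rearrangement inequality to the second:

$$
\begin{aligned}
\|\mathbf X-\mathbf Y\|^2&\ge\sum_{i\le k}\big[(x_i-\alpha_i)^2+2\alpha_i\beta_i+\beta_i^2\big]+\sum_{i>k}x_i^2\\
&=\sum_{i\le k}(d_i^2+2x_i\beta_i)+\sum_{i>k}x_i^2.
\end{aligned}\tag{A.1}
$$

Let $s=S/k-1\ge0$. The trace condition and $x_i\ge1$ give

$$
\sum_{i\le k}d_i\ge\sum_{i>k}x_i\ge ks,\qquad\sum_{i>k}x_i^2\ge ks. \tag{A.2}
$$

We claim that, for each $i\le k$,

$$
d_i^2+2x_i\beta_i\ge(s+2)\beta_i+s(d_i-s)-s. \tag{A.3}
$$

Drop the index and write $x=1+a$ with $a\ge0$. The left side minus the right side is

$$
d^2-sd+s^2+s+(2a-s)\beta.
$$

This is nonnegative if $2a\ge s$. If $2a<s$, we use $\beta\le\alpha+\beta=1+a+d$ to bound it below by

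$$
(d-s+a)^2+sa+a^2+2a\ge0.
$$

This proves (A.3). Summing it and using (A.1) and (A.2), we obtain $\|\mathbf X-\mathbf Y\|^2\ge(s+2)\sum_i\beta_i$. Finally, $s+2=1/\gamma$ and $\sum_i\beta_i=\operatorname{tr}((\mathbf I-\boldsymbol\Pi)\mathbf Y)$. ■

## Appendix B. Proof of Theorem 2

Let $\mathbf x^*$ attain $f_k$. Put $g_t=f(\mathbf x^t)-f_k$ and $N(\mathbf h)=(1-\gamma)\|\mathbf h\|^2-\eta\|\mathbf{Ah}\|^2$. Since $g_t=\langle\nabla f(\mathbf x^*),\mathbf v_t\rangle+\|\mathbf{Av}_t\|^2$, Lemma 2 gives

$$
N(\mathbf v_t)-B(\mathbf u_t,\mathbf v_t)\le-\eta g_t\qquad(t\ge1). \tag{B.1}
$$

We sum this inequality along a truncated trajectory, as is done with integral quadratic constraints [17].

**Step 1: a positive quadratic form.** Let $T=Jp+1$ and fix $0\le j\le J$. Keep $\mathbf v_t$ for $(j-1)p<t\le T$, and set it to zero for every other integer $t$. For this truncated sequence define

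$$
\mathbf u_t=\sum_{s=1}^pc_s\mathbf v_{t-s},\qquad\mathbf m_t=\frac1{p+1}\sum_{s=0}^p\mathbf v_{t-s}.
$$

For $jp<t\le T$, this $\mathbf u_t$ agrees with the one in (B.1). Any linear combination of $p+1$ consecutive vectors $\mathbf v_t$ sums to zero and has at most $(p+1)S+k$ nonzero entries. Hence (2) applies to it.

For a quadratic form $q$, let

$$
M[q]=\sum_tq(\mathbf m_t),\qquad D[q]=\frac1{p+1}\sum_t\sum_{s=0}^pq(\mathbf v_{t-s}-\mathbf m_t).
$$

Splitting each window into its mean and its deviations gives $\sum_tq(\mathbf v_t)=M[q]+D[q]$. We also write $B$ for the quadratic form $B(\mathbf h,\mathbf h)$. Expanding $\mathbf m_t$ and using $2(p+1-s)=p(p+1)c_s$, we get

$$
(p+1)M[B]=\sum_tB(\mathbf v_t,\mathbf v_t)+p\sum_tB(\mathbf u_t,\mathbf v_t).
$$

Thus $\sum_tB(\mathbf u_t,\mathbf v_t)=M[B]-D[B]/p$, and

$$
\sum_t\big[N(\mathbf v_t)-B(\mathbf u_t,\mathbf v_t)\big]=M[N-B]+D[N+B/p]. \tag{B.2}
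$$

On the vectors that occur here,

$$
\begin{aligned}
(N-B)(\mathbf h)&=\eta\|\mathbf{Ah}\|^2-\gamma\|\mathbf h\|^2\ge\varepsilon\|\mathbf h\|^2,\\
(N+B/p)(\mathbf h)&\ge\Big(\frac{p+1-(p+2)\eta L}p-\gamma\Big)\|\mathbf h\|^2\ge\varepsilon\|\mathbf h\|^2.
\end{aligned}
$$

The last inequality uses $\eta\le\eta_p$. Therefore (B.2) is at least $\varepsilon R_j$, where

$$
R_j=\sum_{t=(j-1)p+1}^T\|\mathbf x^t-\mathbf x^*\|^2.
$$

**Step 2: the first window.** Since $\eta L<1$, we have $|B(\mathbf u_t,\mathbf v_t)|\le\|\mathbf u_t\|\|\mathbf v_t\|$. Also $N(\mathbf v_t)\le\|\mathbf v_t\|^2$. By Cauchy–Schwarz and $\sum_sc_s=1$, the terms of (B.2) with $(j-1)p<t\le jp$ add up to at most $2(R_j-R_{j+1})$. The terms with $jp<t\le T$ satisfy (B.1), and all other terms vanish. Hence

$$
\eta\sum_{t=jp+1}^Tg_t+\varepsilon R_j\le2(R_j-R_{j+1}). \tag{B.3}
$$

**Step 3: geometric decay.** If $g_t<0$ for some $1\le t\le T$, then (6) holds. Otherwise (B.3) gives $R_{j+1}\le(1-\varepsilon/2)R_j$. The simplex has squared diameter at most two, so $R_0-R_1\le2p$, and (B.3) gives $R_0\le4p/\varepsilon$. Taking $j=J$ in (B.3), we conclude that

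$$
\eta g_T\le2R_J\le\frac{8p}\varepsilon\Big(1-\frac\varepsilon2\Big)^J.\qquad■
$$

## Appendix C. Proof of Theorem 4

If $\mathbf z$ attains its maximum on a set $J$ of exactly $S$ indices, then $P_S(\mathbf z)=\mathbf 1_J/S$ is unique. Indeed, every $\mathbf x\in\mathcal C_S$ satisfies $\langle\mathbf z,\mathbf x\rangle\le\max_iz_i$ and $\|\mathbf x\|^2\ge1/S$, and only this point gives equality in both.

Partition the coordinates into $r$ blocks of size $S$ and a set $K$ of size $k$. Let $\mathbf b_1,\dots,\mathbf b_r$ be the uniform probability vectors on the blocks, and let $\bar{\mathbf b}$ be their mean. Put

$$
\mathbf x^*=\mathbf 1_K/k,\qquad\mathbf d=\bar{\mathbf b}-\mathbf x^*,\qquad D=\|\mathbf d\|^2=\frac1{rS}+\frac1k.
$$

For a real parameter $\theta$, define

$$
Q(\mathbf h)=L\|\mathbf h\|^2-(L-\mu)\frac{\langle\mathbf h,\mathbf d\rangle^2}D,\qquad f(\mathbf x)=Q(\mathbf x-\mathbf x^*-\theta\mathbf d). \tag{C.1}
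$$

This is a least-squares objective with $\mu\mathbf I\preceq\mathbf A^T\mathbf A\preceq L\mathbf I$. Write $\xi=2\eta\mu(1-\theta)$.

**Fixed points.** Take $r=1$ and let all initial points equal $\mathbf b_1$. The gradient step gives $\mathbf b_1-\xi\mathbf d$. Its entries are $(1-\xi)/S$ on the block and $\xi/k$ on $K$. Hence $\mathbf b_1$ is a fixed point whenever $\xi<\gamma$. Moreover, $f(\mathbf b_1)-f(\mathbf x^*)=\mu D(1-2\theta)$.

In case (i) we have $\eta\mu<\gamma$, so any $\theta$ slightly below $1/2$ works. In case (iii) take $\theta=0$. Then $f(\mathbf x^*)=0$ and $\xi=2/(\kappa+1)<\gamma$.

**Cycles.** In case (ii), first suppose that $2\eta L\le1$. Then $\sigma_p\le2\kappa-1\le1/(\eta\mu)-1$, and (i) applies.

Now suppose that $2\eta L>1$. Take $r=p+1$ and start from $p$ distinct vectors $\mathbf b_j$. Their weighted average $\mathbf w$ satisfies $\langle\mathbf w-\bar{\mathbf b},\mathbf d\rangle=0$, so

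$$
\mathbf w-\eta\nabla f(\mathbf w)=(1-2\eta L)\mathbf w+2\eta L\bar{\mathbf b}-\xi\mathbf d.
$$

Among the blocks, this vector is strictly largest on the one where $\mathbf w$ vanishes. Its entries there exceed those on $K$ precisely when

$$
\mu(1-\theta)D<\frac L{(p+1)S}. \tag{C.2}
$$

Under (C.2), the iterates therefore cycle through $\mathbf b_1,\dots,\mathbf b_{p+1}$. For every $j$,

$$
f(\mathbf b_j)-f(\mathbf x^*)=\frac{pL}{(p+1)S}+2\mu(1-\theta)D-\mu D.
$$

As (C.2) approaches equality, this difference tends to

$$
\frac{(p+2)L-\mu}{(p+1)S}-\frac\mu k=\mu\Big(\frac{\sigma_p}S-\frac1k\Big)>0.
$$

A suitable $\theta$ thus proves (ii). ■

## Appendix D. Proof of Theorem 5

We may assume $k\ge2$. Let

$$
\mathbf R=\mathbf I+(\kappa-1)(\mathbf I-\mathbf W^2),\qquad f(\mathbf x)=\mathbf x^T\mathbf{Rx}.
$$

Then $\mathbf I\preceq\mathbf R\preceq\kappa\mathbf I$, and $\mathbf x^T(\mathbf I-\mathbf W^2)\mathbf x=\sum_{i<j}(\mathbf W^2)_{ij}(x_i-x_j)^2$. A positive rational $a/b=ab/b^2$ is a sum of polynomially many rational squares, read off from the binary expansion of $ab$. Hence a rational $\mathbf A$ with $\mathbf A^T\mathbf A=\mathbf R$ can be built in polynomial time.

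In the Yes case, Cauchy–Schwarz gives $\|\mathbf W\mathbf 1_K\|^2\ge(1-\zeta)^2k$. Thus

$$
f_k\le f(\mathbf 1_K/k)\le\frac{1+2(\kappa-1)\zeta}k. \tag{D.1}
$$

In the No case, every set $Z$ of size at most $Mk$, with $M\ge1$, satisfies

$$
\mathbf 1_Z^T\mathbf W\mathbf 1_Z\le2M^2\zeta k. \tag{D.2}
$$

If $|Z|<k$, this follows by enlarging $Z$. Otherwise, average over a random $k$-subset of $Z$, which contains each vertex and each pair with probability at least $1/(2M^2)$.

Let $Z$ now be the support of $\mathbf x\in\mathcal C_{\lfloor\sigma k\rfloor}$. The vector $\mathbf h=\mathbf W\mathbf 1_Z$ has entries in $[0,1]$ and sum at most $\sigma k$. Put $\theta=\zeta^{1/3}\le1$ and $Z'=\{i:h_i>\theta\}$. Then $|Z\cup Z'|\le2\sigma k/\theta$, and (D.2) gives

$$
\|\mathbf h\|^2\le\theta\sigma k+\mathbf 1_{Z'}^T\mathbf W\mathbf 1_Z\le\theta\sigma k+\frac{8\sigma^2\zeta k}{\theta^2}\le9\sigma^2\zeta^{1/3}k.
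$$

By convexity, $1/(\kappa-(\kappa-1)s)\le1/\kappa+s$ for $s\in[0,1]$. Hence $\mathbf R^{-1}\preceq\mathbf I/\kappa+\mathbf W^2$, and

$$
1=(\mathbf 1_Z^T\mathbf x)^2\le f(\mathbf x)\,\mathbf 1_Z^T\mathbf R^{-1}\mathbf 1_Z\le kf(\mathbf x)\Big(\frac\sigma\kappa+9\sigma^2\zeta^{1/3}\Big). \tag{D.3}
$$

Choose $c>0$ with $1+2c<\kappa/\sigma$. For a sufficiently small constant $\zeta$, (D.1) and (D.3) give the required gap. ■

## Appendix E. Proof of Theorem 6

Let $\mathbf Y\in\mathcal D$ have rank at most $k$. The segment from $\mathbf X=\mathbf{UU}^T$ to $\mathbf Y$ lies in $\mathcal D$ and consists of matrices of rank at most $S+k$. Since $\mathbf X-\mathbf Y$ is traceless, Lemma 3 gives

$$
\langle\nabla\phi(\mathbf X),\mathbf X-\mathbf Y\rangle\le2\gamma L\|\mathbf X-\mathbf Y\|^2. \tag{E.1}
$$

**(i)** By (7) and (E.1), $\phi(\mathbf Y)-\phi(\mathbf X)\ge(\mu-2\gamma L)\|\mathbf X-\mathbf Y\|^2$. The coefficient is nonnegative when $S\ge(2\kappa-1)k$.

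**(ii)** Optimality gives $\langle\nabla\phi(\mathbf X^*),\mathbf X-\mathbf X^*\rangle\ge0$. Integrating (7) along the segment and using (E.1), we get

$$
2\mu\|\mathbf X-\mathbf X^*\|^2\le\langle\nabla\phi(\mathbf X),\mathbf X-\mathbf X^*\rangle\le2\gamma L\|\mathbf X-\mathbf X^*\|^2.
$$

If $S>(\kappa-1)k$, then $\gamma L<\mu$, so $\mathbf X=\mathbf X^*$.

**(iii)** Let $\boldsymbol\Pi$ and $\boldsymbol\Gamma$ be projectors of ranks $S$ and $k$ with orthogonal ranges. Put

$$
\mathbf X=\boldsymbol\Pi/S,\qquad\mathbf Y=\boldsymbol\Gamma/k,\qquad\mathbf E=\mathbf X-\mathbf Y,\qquad D=\|\mathbf E\|^2=\frac1S+\frac1k.
$$

Define $Q$ as in (C.1), with $\mathbf E$ in place of $\mathbf d$, and let $\phi(\mathbf Z)=Q(\mathbf Z-\mathbf Y-\theta\mathbf E)$ for $0\le\theta<1/2$. Then (7) holds for all symmetric matrices, and $\phi(\mathbf X)-\phi(\mathbf Y)=\mu D(1-2\theta)>0$.

Choose $\mathbf U$ with $\mathbf{UU}^T=\mathbf X$, so that $\mathbf U^T\mathbf U=\mathbf I/S$. The first-order condition holds with

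$$
\mathbf G=2\mu(1-\theta)(\mathbf E-\mathbf I/S)\succeq-2\mu(1-\theta)D(\mathbf I-\boldsymbol\Pi).
$$

For $\mathbf V$ with $\langle\mathbf U,\mathbf V\rangle=0$, put $\mathbf V_1=\boldsymbol\Pi\mathbf V$ and $\mathbf V_2=\mathbf V-\mathbf V_1$. The matrix $\mathbf H$ in (9) satisfies $\langle\mathbf H,\mathbf E\rangle=2\langle\mathbf U,\mathbf V\rangle/S=0$. Hence the left side of (9) is at least

$$
2L\|\mathbf{UV}_1^T+\mathbf V_1\mathbf U^T\|^2+4\Big(\frac LS-\mu(1-\theta)D\Big)\|\mathbf V_2\|^2.
$$

Thus $\mathbf U$ is second-order stationary whenever

$$
(1-\theta)(1+S/k)\le\kappa. \tag{E.2}
$$

If (E.2) is strict, the form vanishes only on directions $\mathbf U\boldsymbol\Omega$ with $\boldsymbol\Omega$ skew-symmetric. These are tangent to the orbit of $\mathbf U$ under right multiplication by orthogonal matrices. The objective is invariant under this action and has positive definite Hessian transverse to the orbit, so $\mathbf U$ is a local minimizer.

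If $S<(2\kappa-1)k$, then (E.2) is strict for $\theta$ slightly below $1/2$, and the conclusion of (i) fails. If $S\le(\kappa-1)k$, take $\theta=0$. Then $\mathbf Y$ is the unique minimizer, and the conclusion of (ii) fails. ■

## Appendix F. Proof of Theorem 7

Consider a stage with $t\le\operatorname{tr}\mathbf X^*$, point $\mathbf X$ and multiplier $\nu$. Write

$$
\mathbf E=\mathbf X-\mathbf X^*,\qquad d=\operatorname{tr}\mathbf X^*-t,\qquad\lambda=\max\{-\nu,0\}.
$$

We first prove three inequalities:

$$
2c\|\mathbf E\|^2\le\lambda d,\qquad\lambda\le2L\|\mathbf E\|,\qquad d\le\sqrt k\|\mathbf E\|. \tag{F.1}
$$

For the first, (10) holds with $\mathbf Y=\mathbf X^*$. This is Lemma 3 when $t>0$, and it follows from $\mathbf G\succeq0$ when $t=0$. Optimality of $\mathbf X^*$ and (7) then give

$$
2\mu\|\mathbf E\|^2\le\langle\nabla\phi(\mathbf X),\mathbf E\rangle=\langle\mathbf G,\mathbf E\rangle-\nu d\le2\gamma L\|\mathbf E\|^2+\lambda d.
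$$

For the second, let $\mathbf w$ be a unit eigenvector of $\nabla\phi(\mathbf X)$ with eigenvalue $\nu$, chosen in the range of $\mathbf X$ if $t>0$. Every matrix in the span of $\mathbf E$ and $\mathbf{ww}^T$ has rank at most $S+k$. By (7), the Hessian has norm at most $2L$ on this span, at every point of the segment from $\mathbf X$ to $\mathbf X^*$. Since $\nabla\phi(\mathbf X^*)\succeq0$,

$$
-\nu\le\langle\nabla\phi(\mathbf X^*)-\nabla\phi(\mathbf X),\mathbf{ww}^T\rangle\le2L\|\mathbf E\|.
$$

For the third, let $\boldsymbol\Gamma$ project onto the range of $\mathbf X^*$. Then $d\le\operatorname{tr}(\boldsymbol\Gamma(\mathbf X^*-\mathbf X))\le\sqrt k\|\mathbf E\|$.

**(i)** A nonzero unconstrained second-order stationary point is second-order stationary on its own sphere, with $\nu=0$. If the point is zero, second-order stationarity gives $\nabla\phi(\mathbf 0)\succeq0$. In both cases $\lambda=0$, and (F.1) gives $\mathbf E=\mathbf 0$.

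**(ii)** The first two inequalities in (F.1) imply

$$
\frac{c\lambda}{2L^2}\le d,\qquad\|\mathbf E\|\le\frac{Ld}c.
$$

By induction, (11) therefore keeps $t_j\le\operatorname{tr}\mathbf X^*$. The first and third inequalities imply $\lambda\ge2cd/k$. Hence each stage multiplies the trace gap $d$ by at most $1-c^2/(kL^2)$. The initial gap is $\operatorname{tr}\mathbf X^*$, and the stated bound follows. ■
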